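# Exact Attention Merging by First Differences

Claude

*Autonomous unpublished manuscript*

## Abstract

Blockwise attention is exact only if each summary keeps everything that later tokens can reveal. For a positive exponential-polynomial generator with degrees $d_k$, Anonymous (2026) proved that $R=\sum_k(d_k+1)$ value vectors are necessary and sufficient. That proof uses Pascal matrices and two confluent Vandermonde determinants. We prove the full theorem without either. For sufficiency, uncentered moments merge by addition. For necessity, $R$ first differences annihilate the generator, while any $R-1$ of them leave a nonzero exponential. Pairing prefixes of this product with its suffixes gives the bound in a few lines. The same differences also prove the companion theorem on Hankel inertia and softmax mixtures.

## 1 Introduction

Softmax attention can be computed block by block with one value vector per summary (Milakov & Gimelshein, 2018; Dao et al., 2022). Anonymous (2026), called *the source* below, replaces the exponential by an exponential polynomial and determines how many vectors are then required. The answer is one vector per exponential monomial, including lower-degree monomials whose coefficient is zero. Can this count be read directly from the generator?

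The source obtains its lower bound by appending a zero-valued token and observing how the output changes. We keep that idea. The difficulty is to show that these observations determine $R$ independent combinations of the old values. The source factors the observation matrix through a monomial basis and evaluates the determinant of each factor.

We replace this computation with the fact that differencing lowers the degree of a polynomial by exactly one. Removing the generator therefore takes $R$ differences, and none can be omitted. We let the old values carry out the first few differences and use the appended token to carry out the last few. The result is zero if the two groups cover the whole list, and nonzero if they miss one entry. This triangular pattern is the lower bound.

Section 3.1 proves the main theorem of the source, and Section 3.2 proves its second theorem from the same lemma. Both proofs assume only elementary linear algebra.

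## 2 Problem Setup

We use the model of the source. A generator is a function

$$h(t)=\sum_{k=1}^{K}e^{a_kt}q_k(t),\qquad R=\sum_{k=1}^{K}(d_k+1),\tag{1}$$

with $h>0$ on $(-\infty,0]$. The rates $a_k$ are distinct reals, and $q_k$ is a real polynomial of degree $d_k$ with leading coefficient $c_k\ne0$. For scores $s_i\in\mathbb R$ with maximum $m$ and values $v_i\in\mathbb R^D$, set

$$w_i=\frac{h(s_i-m)}{\sum_jh(s_j-m)},\qquad A_h=\sum_iw_iv_i.\tag{2}$$

**Summaries.** A summary of a block consists of a fixed-dimensional function $\tau(s)$ of its scores and $r$ vectors

$$U_\ell=\sum_i\phi_{\ell,i}(s)\,v_i,\qquad \ell=1,\dots,r.\tag{3}$$

It is *exact* if an associative merge followed by a decoder returns $A_h$ for every finite input, however that input is divided into blocks. The functions $\tau$ and $\phi_{\ell,i}$ may depend on all scores of the block. Neither the merge nor the decoder need be linear or continuous. The *merge-rank* is the least $r$ for which an exact summary exists.

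**Monotonicity.** The map is *own-score monotone* if each $w_i$ is nondecreasing in $s_i$. This holds exactly when $h'\ge0$ on $(-\infty,0]$. For sufficiency, write $1/w_i=1+\sum_{j\ne i}h(s_j-m)/h(s_i-m)$ and note that raising $s_i$ can neither raise $s_j-m$ nor lower $s_i-m$. For necessity, the list $(t,0)$ with $t\le 0$ has first weight $h(t)/(h(t)+h(0))$.

## 3 Theory

### 3.1 Exact State Count

**Theorem 1** (Merge-rank; Anonymous, 2026, Theorem 1)**.** *Every generator (1) has merge-rank exactly $R$, whether or not its map is own-score monotone.*

#### 3.1.1 Additive Construction

Store the maximum $m$ and the uncentered moments

$$S_{k,p}=\sum_is_i^pe^{a_ks_i},\qquad U_{k,p}=\sum_is_i^pe^{a_ks_i}v_i,\qquad0\le p\le d_k.$$

Merge by taking the larger maximum and adding the moments. Both operations are associative. Let $\beta_{k,p}(m)$ be the coefficient of $s^p$ in $e^{-a_km}q_k(s-m)$. Then $h(s-m)=\sum_{k,p}\beta_{k,p}(m)s^pe^{a_ks}$, so

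$$A_h=\frac{\sum_{k,p}\beta_{k,p}(m)\,U_{k,p}}{\sum_{k,p}\beta_{k,p}(m)\,S_{k,p}}.$$

Thus $R$ value vectors suffice.

#### 3.1.2 Lower Bound by Differencing

Fix a step $x>0$. Define the shift $(Tf)(t)=f(t-x)$ and the commuting differences $\Delta_a=1-e^{ax}T$. They satisfy

$$\Delta_a\big(e^{\alpha t}q(t)\big)=e^{\alpha t}\big(q(t)-e^{(a-\alpha)x}q(t-x)\big).\tag{4}$$

If $\alpha=a$, this lowers the degree of $q$ by exactly one, sending constants to zero. If $\alpha\ne a$, it preserves the degree, because the leading coefficient is multiplied by $1-e^{(a-\alpha)x}\ne0$.

Let $F_1,\dots,F_R$ list the operators $\Delta_{a_k}$, each repeated $d_k+1$ times. Their product removes every term of $h$. If one copy of $\Delta_{a_k}$ is omitted, the other terms still disappear, while the $k$th ends with degree exactly zero. Hence

$$F_1\cdots F_R\,h=0,\qquad\Big(\prod_{i\ne j}F_i\Big)h\ \text{ is a nonzero multiple of an exponential, for each }j.\tag{5}$$

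**Lemma 1** (No short cancellation)**.** *If $P$ is a nonzero polynomial in $T$ of degree less than $R$, then $Ph$ is nonzero at one of the points $0,-x,\dots,-(R-1)x$.*

*Proof.* The prefixes $1,\ F_1,\ F_1F_2,\ \dots,\ F_1\cdots F_{R-1}$ have degrees $0,\dots,R-1$ in $T$. So for some $j$,

$$P=\sum_{i=j}^{R}\lambda_i\,F_1\cdots F_{i-1},\qquad\lambda_j\ne0.$$

Multiply by the suffix $G=F_{j+1}\cdots F_R$. Each term with $i>j$ now contains all $R$ factors, and the term with $i=j$ lacks only $F_j$. By (5), $(GPh)(0)\ne0$. Since $\deg G<R$, this number is a linear combination of the values of $Ph$ at the listed points. □

*Proof of the lower bound.* Suppose an exact summary has $r<R$. Fix a nonzero $u\in\mathbb R^D$, and take a block with scores $-jx$ and values $y_ju$ for $0\le j<R$. By (3), the conditions $U_1=\dots=U_r=0$ are $r$ homogeneous linear equations in $R$ unknowns, so they have a solution $y\ne0$. This block has the same summary as the block with the same scores and all values zero.

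Merge each of these two blocks with a zero-valued token at score $b\ge0$. The decoded outputs agree, so both are zero. With $P=\sum_jy_jT^j$, the numerator of $A_h$ gives

$$0=\sum_jy_j\,h(-jx-b)=(Ph)(-b)\qquad\text{for every }b\ge0.$$

This contradicts Lemma 1 and completes the proof of Theorem 1. □

### 3.2 Separation from Softmax Mixtures

The weights on a list form a *locked nonnegative mixture* if

$$w_i=\sum_{\ell=1}^{J}\pi_\ell\frac{e^{\alpha_\ell s_i}}{\sum_je^{\alpha_\ell s_j}},\qquad\pi_\ell\ge0,\quad\sum_\ell\pi_\ell=1.\tag{6}$$

Here $J$, the gates $\pi_\ell$ and the real rates $\alpha_\ell$ may depend on the list, but not on $i$. Put

$$H_R(x)=\big[h(-(i+j)x)\big]_{i,j=0}^{R-1},\qquad N=\sum_k\lceil d_k/2\rceil,\qquad E=\{k:d_k\text{ even}\}.$$

Let $\nu_+$ and $\nu_-$ count the $k\in E$ with $c_k>0$ and $c_k<0$, so that $R=2N+\nu_++\nu_-$. Summing the three cases in the source's formula gives the following statement.

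**Theorem 2** (Inertia and mixtures; Anonymous, 2026, Theorem 2)**.** *For every $x>0$, the numbers of positive, negative and zero eigenvalues of $H_R(x)$ are*

$$(n_+,n_-,n_0)=(N+\nu_+,\ N+\nu_-,\ 0).$$

*The weights (2) have the form (6) on every finite list if and only if every $d_k=0$ and every $c_k>0$.*

*Proof.* On polynomials in $T$ of degree less than $R$, the form $B(P,Q)=(PQh)(0)$ has matrix $H_R(x)$. Since $B(T^i,P)=(Ph)(-ix)$, Lemma 1 gives $n_0=0$.

Pair up equal differences:

$$F_1\cdots F_R=M^2C,\qquad M=\prod_k\Delta_{a_k}^{\lceil d_k/2\rceil},\qquad C=\prod_{k\in E}\Delta_{a_k}.$$

Define the $N$-dimensional space $W=\{MCQ:\deg Q<N\}$ and, for $k\in E$, the polynomial $P_k=MC/\Delta_{a_k}$. All these polynomials have degree less than $R$. By (5), two polynomials are orthogonal whenever $M^2C$ divides their product. Thus $W$ is orthogonal to itself and to every $P_k$, and distinct $P_k$ are orthogonal.

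The square $P_k^2$ contains $\Delta_{a_k}$ exactly $d_k$ times. It contains each other $\Delta_{a_\ell}$ an even number $\mu_\ell\ge d_\ell+1$ of times. By (4),

$$B(P_k,P_k)=c_k\,d_k!\,x^{d_k}\prod_{\ell\ne k}\big(1-e^{(a_\ell-a_k)x}\big)^{\mu_\ell},$$

which is nonzero and has the sign of $c_k$. Together with orthogonality, this makes the $P_k$ independent modulo $W$.

It follows that $B$ is positive semidefinite on $W+\operatorname{span}\{P_k:k\in E,\ c_k>0\}$, a space of dimension $N+\nu_+$. This space meets the span of the negative eigenvectors only in zero, so $n_-\le R-N-\nu_+=N+\nu_-$. Reversing signs gives $n_+\le N+\nu_+$. Since $n_++n_-=R$, both bounds are equalities.

Now suppose (6) holds on the list $0,-x,\dots,-(2R-2)x$. Then $h(-nx)=\sum_\ell\rho_\ell z_\ell^n$ for $0\le n\le2R-2$, with $\rho_\ell\ge0$ and $z_\ell=e^{-\alpha_\ell x}$. Hence $B(P,P)=\sum_\ell\rho_\ell P(z_\ell)^2\ge0$. This forces $N=\nu_-=0$, so every $d_k=0$ and every $c_k>0$. Conversely, such a generator satisfies (6) with $\alpha_k=a_k$ and $\pi_k=c_k\sum_je^{a_k(s_j-m)}\big/\sum_jh(s_j-m)$. □

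## 4 Related Work

**Exact attention summaries.** The model, both theorems, the zero-valued continuation and the passage between mixtures and semidefinite matrices come from Anonymous (2026). Table 1 lists the steps that we replace.

Table 1: Ingredients of the two proofs. Appendix letters refer to the source.

| Step | Source | This note |
|---|---|---|
| Sufficiency | Recentering and Pascal composition (H.1) | Maximum and addition |
| Necessity | Taylor factorization, two confluent Vandermonde determinants and changes of basis (H.2) | One prefix–suffix pairing |
| Inertia | Vandermonde congruence, block determinants and continuous deformation (I) | Lemma 1 and two semidefinite subspaces |

Accumulating numerator and denominator features is the device of linear attention (Katharopoulos et al., 2020). Hsu et al. (2026) prove associativity of the softmax merge by undoing its centering. Section 3.1.1 applies these ideas to (1). Jenkinson Alvarez (2026) expresses the minimal continuous state of weighted kernel attention through the dimension of the kernel's span. That result concerns a different state model and leaves the dimension to be evaluated for a given kernel.

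**Rank of exponential polynomials.** Lemma 1 says that $H_R(x)$ is nonsingular. This fact is classical and belongs to Kronecker's theory of Hankel matrices (Gantmacher, 1959, Chapter XV; Bakan & Berg, 2016, Section 2). Citing it would only move the work elsewhere. One standard route sums the generating function, determines the order of each pole and compares denominator degrees. Another first establishes the independence of exponential monomials, for example by a determinant (Levesque & Waldschmidt, 2018), and then treats each root with its multiplicity. Mourrain (2016) gives a general version through a decomposition of the quotient algebra. Our proof needs no generating function, prior independence theorem or root count. It treats repeated and distinct rates in the same step.

Its ingredients are also old. Removing terms by differences is the textbook annihilator method (Elaydi, 2005). The prefixes form a Newton basis, and pairing them with suffixes parallels the duality between that basis and divided differences (de Boor, 2005). For a single rate, the argument is the familiar proof that a Jordan chain is independent. Our contribution is to show that this pairing alone supplies the algebra behind the merge-rank bound.

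**Hankel signatures.** The Hermite–Hurwitz theorem identifies a Hankel signature with a Cauchy index (Gantmacher, 1959). Yafaev (2013, Theorem 1.1) obtains the count in Theorem 2 for integral Hankel operators with decaying kernels. His Lemma 3.11 uses essentially the same deformation as the source. Computing a signature from a self-orthogonal subspace is standard, and our $W$ plays the role of the square-zero ideal of Eisenbud & Levine (1977).

## 5 Conclusion

The merge-rank equals the number of first differences needed to remove the generator. Splitting their product into a prefix and a suffix proves the state lower bound. Splitting it into a square and a squarefree part gives the inertia and the mixture criterion. Appendix A shows that the proof of Theorem 1 also covers complex rates.

## Limitations

Like the original theorems, our results concern exact arithmetic. Uncentered moments can overflow or lose precision, so the source's centered moments remain preferable in floating point. We do not rederive its explicit determinant values or its extension to irregular offsets, neither of which is part of the two theorem statements.

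## A Complex Rates

Allow distinct complex rates and complex polynomials in (1). Assume that the set of terms is closed under conjugation and that $h>0$ on $(-\infty,0]$. The merge-rank is still $R$.

For sufficiency, conjugate rates have conjugate moments. Storing the real and imaginary parts for one rate in each conjugate pair, along with the moments of the real rates, uses $R$ real value vectors.

For necessity, choose $x>0$ with $x|a_k-a_\ell|<2\pi$ for all $k,\ell$. Then $1-e^{(a_k-a_\ell)x}\ne0$ for $k\ne\ell$, which is the only property of the rates used in Section 3.1.2. That argument applies unchanged, with complex coefficients $\lambda_i$ in Lemma 1.

For example, $e^t(2+\cos t)$, which lies outside the source's real-rate class, has merge-rank three.
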